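\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Arn}{\operatorname{Arn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of the Arnoldi Error Estimates for the Square Root of a Matrix with Positive Definite Hermitian Part}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a matrix $M$ with positive definite Hermitian part, Adler, Hu, Pan, and Xue bounded the error of the $k$-step Arnoldi approximation to $M^{1/2}\bm b$, in exact arithmetic, by a multiple of the corresponding error for $M^{-1}\bm b$. We give a short, self-contained proof of their a posteriori and a priori estimates. One polynomial division writes the error as an integral of a product of $k+1$ contractions, one norm inequality bounds all of them, and one substitution estimates the integral. No contour integral, cofactor formula, singular value interlacing, or Gamma function inequality is needed. Under the same hypothesis, the factor $\frac{2k}{2k-3}k^{-3/4}$ in their a priori bound, stated for $k\ge2$, improves to $(k-\frac34)^{-3/4}$ for all $k\ge1$. An example shows that, over this class of matrices, the exponent and the leading constant are optimal as $k\to\infty$ through even values.
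\end{abstract}

\section{Introduction}
Call a matrix $M\in\mathbb C^{n\times n}$, Hermitian or not, \emph{positive-definite} if $\re(\bm v^*M\bm v)>0$ for all $\bm v\ne\bm 0$. Its eigenvalues then lie in the open right half-plane, so it has a principal square root $M^{1/2}$ \cite{Higham}. Applications often require only the vector $M^{1/2}\bm b$. For large $n$, this vector is commonly approximated from a Krylov space by the Arnoldi process; see the survey \cite{Survey}.

Saad \cite{Saad} analyzed such approximations through their exactness for polynomials of low degree and through interpolation at the Ritz values. Frommer, G\"uttel, and Schweitzer \cite{FGSa} turned the interpolation error into an integral formula, which underlies their convergence theory for restarted methods \cite{FGSb} and its recent extension \cite{GLN}. For Hermitian matrices, Chen et al.\ \cite{CGMM} bounded the error by that of a single linear system, and near-optimality results followed in \cite{Amsel,CP}. Adler, Hu, Pan, and Xue \cite{AHPX} extended the comparison with a linear system to the square root of any positive-definite matrix. Their main result consists of an a posteriori bound in terms of the Ritz values and the resulting a priori bound of order $k^{-3/4}$ \cite[Theorems 2 and 3]{AHPX}. Theirs is the only complete proof of these bounds that we know.

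In this note, we prove both bounds for all positive-definite matrices by a shorter argument. The integrand of the error is a product of $k$ scalar factors and one matrix factor. In \cite{AHPX}, the two kinds of factor are estimated by different arguments, and the matrix factor is then discarded. We observe that all $k+1$ factors obey the same one-line inequality. Keeping them all leaves enough room to finish with an elementary substitution, and gives a smaller constant. The error formula itself is known; we derive it by polynomial division and an arctangent integral. The tools are classical, and the contribution is the shorter route together with the sharper bound that it yields.

Section~\ref{sec:arnoldi} fixes the notation and verifies three basic facts. Section~\ref{sec:bound} proves the main result, Theorem~\ref{thm:main}, and then recovers the Hermitian and perturbed square root bounds of \cite{AHPX}. Section~\ref{sec:example} gives the example for optimality and compares the proofs, and Section~\ref{sec:end} concludes.

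\section{Matrix functions and Arnoldi iterations}\label{sec:arnoldi}
We use the Euclidean norm and the induced matrix norm, and assume exact arithmetic. If all eigenvalues of $A$ have positive real part, then (see also \cite[Chapter~6]{Higham})
\begin{equation}\label{eq:sqrt}
A^{1/2}=\frac1\pi\int_0^\infty x^{-1/2}\bigl(I-x(A+xI)^{-1}\bigr)\dd x .
\end{equation}
Indeed, for a scalar $A=z>0$, the substitution $x=zt^2$ turns the right side into $\frac2\pi z^{1/2}\int_0^\infty(1+t^2)^{-1}\dd t=z^{1/2}$. The integral converges locally uniformly for $\re z>0$, so the identity extends to this half-plane and may be differentiated under the integral sign. It therefore holds for every Jordan block of $A$.

From now on, $M$ is positive-definite, $\sigma:=\sigma_{\max}(M)=\|M\|$, $\bm b\ne\bm0$, and $k\ge1$. After $k$ steps, the Arnoldi process has produced a matrix $Q_k\in\mathbb C^{n\times k}$ whose columns are an orthonormal basis of $\operatorname{span}\{\bm b,M\bm b,\dots,M^{k-1}\bm b\}$. Set
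\[
H_k:=Q_k^*MQ_k,\qquad \Arn_k(f;M,\bm b):=Q_kf(H_k)Q_k^*\bm b .
\]
The two errors to be compared are
\[
\bm d_k:=M^{1/2}\bm b-\Arn_k(z^{1/2};M,\bm b),\qquad
\bm\xi_0^k:=M^{-1}\bm b-\Arn_k(z^{-1};M,\bm b).
\]
The second is the error of the Full Orthogonalization Method (FOM) started from zero. (If the process stops before step $k$, the Krylov space is invariant and both errors are already zero.)

Let $\theta_1,\dots,\theta_k$ be the Ritz values, that is, the eigenvalues of $H_k$ with multiplicity. Each has the form $(Q_k\bm y)^*M(Q_k\bm y)$ with $\bm y$ a unit eigenvector of $H_k$, so
\begin{equation}\label{eq:ritz}
\re\theta_j>0,\qquad |\theta_j|\le\sigma .
\end{equation}
In particular, $H_k^{1/2}$ and $H_k^{-1}$ exist. Finally, as in \cite{Saad},
\begin{equation}\label{eq:exact}
s(M)\bm b=Q_ks(H_k)Q_k^*\bm b\qquad\text{for every polynomial $s$ of degree less than $k$.}
\end{equation}
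To see this, note that $Q_kQ_k^*$ fixes $M^j\bm b$ for $0\le j<k$. This settles $s=1$, and for $1\le j<k$ induction gives $M^j\bm b=Q_kQ_k^*M\,Q_kH_k^{j-1}Q_k^*\bm b=Q_kH_k^jQ_k^*\bm b$.

\section{Error bound}\label{sec:bound}
We first express $\bm d_k$ through $\bm\xi_0^k$ and then take norms.

\subsection{Integral representation of the error}

\begin{lemma}\label{lem:rep}
If $M$ is positive-definite, then
\[
\bm d_k=-\frac1\pi\int_0^\infty x^{1/2}F(x)\,\bm\xi_0^k\dd x,
\qquad\text{where}\quad
F(x):=M(M+xI)^{-1}\prod_{j=1}^k\frac{\theta_j}{\theta_j+x}.
\]
\end{lemma}

\begin{proof}
Let $p(z):=\prod_{j=1}^k(1-z/\theta_j)$ and $x\ge0$. By \eqref{eq:ritz}, $p(-x)\neq0$. The quotient
\[
s(z):=\frac{1-p(z)/p(-x)}{z+x}
\]
is a polynomial of degree $k-1$, because its numerator vanishes at $z=-x$. By the Cayley--Hamilton theorem, $p(H_k)=0$, so $s(H_k)=(H_k+xI)^{-1}$. Hence \eqref{eq:exact} gives
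\begin{equation}\label{eq:shift}
(M+xI)^{-1}\bm b-Q_k(H_k+xI)^{-1}Q_k^*\bm b
=\bigl((M+xI)^{-1}-s(M)\bigr)\bm b
=\frac{(M+xI)^{-1}p(M)\bm b}{p(-x)}.
\end{equation}
At $x=0$ this says that $p(M)\bm b=M\bm\xi_0^k$, so the right side equals $F(x)\bm\xi_0^k$ for every $x\geq0$. Now insert \eqref{eq:sqrt} for $M$ and for $H_k$ into the definition of $\bm d_k$. The terms containing only the identity cancel, since $Q_kQ_k^*\bm b=\bm b$, and the remaining integrand is $-x^{1/2}$ times \eqref{eq:shift}.
\end{proof}

\begin{remark}
Lemma~\ref{lem:rep} is a form of the error formulas in \cite[Theorem~3.4]{FGSa} and \cite[Theorem~1]{AHPX}; see \cite[Lemma~4]{CP} for a closely related Hermitian computation. The polynomial $s$ is the kernel of Hermite's interpolation formula, used in \cite[Lemma~3.1]{FGSa} and \cite[Section~3]{GLN}, and \eqref{eq:shift} is the familiar polynomial form of the shifted FOM error.
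\end{remark}

\subsection{Matrix square root}
The next theorem contains the a posteriori bound \cite[Theorem~2]{AHPX} as \eqref{eq:post} and the a priori bound \cite[Theorem~3]{AHPX} as \eqref{eq:old}.

\begin{theorem}\label{thm:main}
Let $M\in\mathbb C^{n\times n}$ be positive-definite, not necessarily Hermitian. For $k\ge1$,
\begin{align}
\|\bm d_k\|&\le\frac1\pi\Biggl(\int_0^\infty x^{1/2}\prod_{j=1}^k\Bigl|\frac{\theta_j}{\theta_j+x}\Bigr|\dd x\Biggr)\|\bm\xi_0^k\|,\label{eq:post}\\
\|\bm d_k\|&\le\frac{\Gamma(3/4)}{2^{1/4}\pi}\,\sigma^{3/2}\Bigl(k-\frac34\Bigr)^{-3/4}\|\bm\xi_0^k\|,\label{eq:prior}
\end{align}
where the integral in \eqref{eq:post} is finite only for $k\ge2$. In particular, for $k\ge2$,
\begin{equation}\label{eq:old}
\|\bm d_k\|\le\frac{\Gamma(3/4)}{2^{1/4}\pi}\,\frac{2k}{2k-3}\,\sigma^{3/2}k^{-3/4}\|\bm\xi_0^k\| .
\end{equation}
\end{theorem}

\begin{proof}
If $A$ is positive-definite, $\|A\|\le\sigma$, and $x\ge0$, then for every $\bm v$,
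\[
\|(A+xI)\bm v\|^2=\|A\bm v\|^2+2x\re(\bm v^*A\bm v)+x^2\|\bm v\|^2\ge(1+x^2/\sigma^2)\|A\bm v\|^2 .
\]
In other words,
\begin{equation}\label{eq:contr}
\|A(A+xI)^{-1}\|\le(1+x^2/\sigma^2)^{-1/2}\le1 .
\end{equation}
Taking norms in Lemma~\ref{lem:rep} and using \eqref{eq:contr} for $A=M$ gives \eqref{eq:post}.

By \eqref{eq:ritz}, inequality \eqref{eq:contr} also applies to the $1\times1$ matrices $A=\theta_j$, and thus to all $k+1$ factors of $F(x)$. With $x=\sigma t$,
\[
\|\bm d_k\|\le\frac{\sigma^{3/2}}\pi\,\|\bm\xi_0^k\|\int_0^\infty\frac{t^{1/2}\dd t}{(1+t^2)^{(k+1)/2}} .
\]
Substitute $1+t^2=e^{2u}$. Then $t\dd t=e^{2u}\dd u$ and $t^2=2e^u\sinh u\ge2ue^u$, so the integral equals
\begin{equation}\label{eq:subst}
\int_0^\infty t^{-1/2}e^{-(k-1)u}\dd u
\le\int_0^\infty(2u)^{-1/4}e^{-(k-3/4)u}\dd u
=\frac{\Gamma(3/4)}{2^{1/4}}\Bigl(k-\frac34\Bigr)^{-3/4}.
\end{equation}
This proves \eqref{eq:prior}. For $k\ge2$ we have $(k-\frac34)^{1/4}/(k-\frac34)<k^{1/4}/(k-\frac32)=\frac{2k}{2k-3}k^{-3/4}$, which gives \eqref{eq:old}.
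\end{proof}

\begin{remark}
The expansion leading to \eqref{eq:contr} is a standard device for matrices with positive definite Hermitian part. In the Hermitian case, the matrix factor of $F$ is already retained in \cite{CGMM} and \cite[Remark~4]{AHPX}. The exponential substitution is classical in the study of Gamma quotients \cite{TE}; in that language, \eqref{eq:subst} reproves a case of Kershaw's inequality \cite{Kershaw}.
\end{remark}

The proof of the main result is now complete. The same method gives the Hermitian bound \cite[Theorem~4]{AHPX}, which is the second inequality below. The idea of averaging the eigenvalues is taken from there.

\begin{theorem}\label{thm:herm}
Let $M$ be Hermitian with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$, and let $\bar\lambda:=(\lambda_1+\sum_{j=1}^k\lambda_j)/(k+1)$. For $k\ge1$,
\[
\|\bm d_k\|\le\frac{\bar\lambda^{3/2}}{2\sqrt\pi\,k\sqrt{k-3/4}}\,\|\bm\xi_0^k\|
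\le\frac1{2\sqrt\pi}\,\frac{2k}{2k-1}\,\bar\lambda^{3/2}k^{-3/2}\|\bm\xi_0^k\| .
\]
\end{theorem}

\begin{proof}
With $\theta_0:=\lambda_1$, we have $\|F(x)\|=\prod_{j=0}^k(1+x/\theta_j)^{-1}$. If the Ritz values are in decreasing order, the min--max principle gives $\theta_j\le\lambda_j$ for $1\le j\le k$. As $\theta\mapsto\log(1+x/\theta)$ is convex and nonincreasing, Jensen's inequality yields $\|F(x)\|\le(1+x/\bar\lambda)^{-k-1}$. Put $x=\bar\lambda t$ in Lemma~\ref{lem:rep}, integrate by parts, and substitute $1+t=e^u$, so that $t\ge ue^{u/2}$:
\[
\int_0^\infty\frac{t^{1/2}\dd t}{(1+t)^{k+1}}
=\frac1{2k}\int_0^\infty\frac{t^{-1/2}\dd t}{(1+t)^{k}}
\le\frac1{2k}\int_0^\infty u^{-1/2}e^{-(k-3/4)u}\dd u
=\frac{\sqrt\pi}{2k\sqrt{k-3/4}} .
\]
This is the first inequality. The second follows from $k(k-\frac34)-(k-\frac12)^2=\frac{k-1}4\ge0$.
\end{proof}

\subsection{A perturbed matrix}
Formula \eqref{eq:sqrt} also supplies the perturbation estimate of Schmitt \cite{Schmitt} that is quoted in \cite[Corollary~1]{AHPX}. We obtain that corollary with the factor of \eqref{eq:prior}.

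\begin{corollary}
Let $\mu_1,\mu_2,\epsilon>0$. Suppose that $\re(\bm v^*M\bm v)\ge\mu_1^2$ and $\re(\bm v^*\widetilde M\bm v)\ge\mu_2^2$ for all unit vectors $\bm v$, and that $\|M-\widetilde M\|\le\epsilon\sigma$. Let $\widetilde{\bm\xi}_0^k$ be the FOM error for $\widetilde M$ and $\bm b$. For $k\ge1$,
\[
\|M^{1/2}\bm b-\Arn_k(z^{1/2};\widetilde M,\bm b)\|
\le\frac{\epsilon\sigma\|\bm b\|}{\mu_1+\mu_2}
+\frac{\Gamma(3/4)}{2^{1/4}\pi}\,\frac{(1+\epsilon)^{3/2}\sigma^{3/2}}{(k-3/4)^{3/4}}\,\|\widetilde{\bm\xi}_0^k\| .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:sqrt},
\[
M^{1/2}-\widetilde M^{1/2}=\frac1\pi\int_0^\infty x^{1/2}(M+xI)^{-1}(M-\widetilde M)(\widetilde M+xI)^{-1}\dd x .
\]
By the Cauchy--Schwarz inequality, the two inverses have norms at most $(\mu_1^2+x)^{-1}$ and $(\mu_2^2+x)^{-1}$. The same identity for the scalars $\mu_1^2$ and $\mu_2^2$ shows that
\[
\frac1\pi\int_0^\infty\frac{x^{1/2}\dd x}{(\mu_1^2+x)(\mu_2^2+x)}=\frac1{\mu_1+\mu_2},
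\]
the case $\mu_1=\mu_2$ following by continuity. Thus $\|M^{1/2}-\widetilde M^{1/2}\|\le\epsilon\sigma/(\mu_1+\mu_2)$. Now use the triangle inequality and apply \eqref{eq:prior} to $\widetilde M$, whose norm is at most $(1+\epsilon)\sigma$.
\end{proof}

\section{An example and discussion}\label{sec:example}
\subsection{Sharpness of the a priori bound}
In the worst case, the elementary estimates behind \eqref{eq:prior} lose only a factor $1+\mathcal O(1/k)$ when $k$ is even.

\begin{proposition}\label{prop:sharp}
For every even $k\ge2$, there are a positive-definite $M\in\mathbb R^{(k+2)\times(k+2)}$ and a vector $\bm b$ such that
\[
\|\bm d_k\|\ge\frac{\Gamma(3/4)}{2^{1/4}\pi}\,\sigma^{3/2}\Bigl(k+\frac12\Bigr)^{-3/4}\|\bm\xi_0^k\|>0 .
\]
\end{proposition}

\begin{proof}
For $0<\delta\le\frac12$, take $\bm b=\bm e_1$ and $M=\delta I+S$, where $S$ is the real skew-symmetric tridiagonal matrix with subdiagonal $1,\delta,1,\dots,\delta,1$. Then $M$ is positive-definite, $\sigma\le1+2\delta\le2$, and $H_k$ is the leading $k\times k$ block of $M$. Entry $k+1$ of $M\bm\xi_0^k=p(M)\bm e_1$ is nonzero, so $\bm\xi_0^k\ne\bm0$.

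As $\delta\to0$, the matrix $M$ tends to a direct sum $J$ of blocks $\bigl(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\bigr)$, and $H_k$ tends to a direct sum of $k/2$ such blocks. Hence $\sigma\to1$ and, since $J^2=-I$,
\[
F(x)\to(1+x^2)^{-k/2}J(J+xI)^{-1}=(1+x^2)^{-(k+2)/2}(I+xJ).
\]
By \eqref{eq:contr}, $\|F(x)\|\le(1+x^2/4)^{-(k+1)/2}$. Dominated convergence now gives $\int_0^\infty x^{1/2}F(x)\dd x\to\alpha I+\beta J$ with $\alpha,\beta>0$. All singular values of this limit equal $(\alpha^2+\beta^2)^{1/2}>\alpha$. By Lemma~\ref{lem:rep}, therefore, $\|\bm d_k\|\ge\frac\alpha\pi\sigma^{3/2}\|\bm\xi_0^k\|$ for small $\delta$. Finally, the substitution $1+t^2=e^{2u}$ and the inequality $t^2\le2ue^{2u}$ give
\[
\alpha=\int_0^\infty\frac{t^{1/2}\dd t}{(1+t^2)^{(k+2)/2}}
\ge\int_0^\infty(2u)^{-1/4}e^{-(k+1/2)u}\dd u
=\frac{\Gamma(3/4)}{2^{1/4}}\Bigl(k+\frac12\Bigr)^{-3/4}.\qedhere
\]
\end{proof}

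\subsection{Comparison with earlier arguments}
Like the proof in \cite{AHPX}, ours integrates the errors of shifted linear systems. The table shows how each step of that plan is carried out.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.22\textwidth}|p{0.42\textwidth}|p{0.25\textwidth}}
\hline
Step & In \cite{AHPX} & Here\\
\hline
Relate the shifts & FOM residual formula, Cramer's rule, and a Hessenberg cofactor & Polynomial division, \eqref{eq:shift}\\
Reach a real integral & Cauchy's formula and limits on the four pieces of a keyhole contour & Arctangent integral, \eqref{eq:sqrt}\\
Bound the integrand & An inner product argument for $M$, a separate scalar inequality, and singular value interlacing & One inequality, \eqref{eq:contr}, with \eqref{eq:ritz}\\
Bound the integral & Trigonometric substitution, the Beta--Gamma identity, and Wendel's inequality & One substitution, \eqref{eq:subst}\\
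\hline
\end{tabular}
\end{center}

The first two steps of \cite{AHPX} can also be replaced by the interpolation formula of \cite{FGSa}. Lemma~\ref{lem:rep} is the part of that argument which is needed here. It works with one resolvent at a time, so it does not construct an interpolant of the square root and needs no care with repeated Ritz values. Quoting \cite{FGSa} would leave the last two steps of \cite{AHPX} unchanged, and it is there that treating the $k+1$ factors alike shortens the proof.

\section{Concluding remarks}\label{sec:end}
For matrices with positive definite Hermitian part, the a posteriori and a priori square root estimates of \cite{AHPX} follow from a polynomial division, the expansion of $\|(A+xI)\bm v\|^2$, and the inequality $\sinh u\ge u$. By Proposition~\ref{prop:sharp}, a bound of the form $\|\bm d_k\|\le c_k\sigma^{3/2}\|\bm\xi_0^k\|$ that holds for this whole class cannot improve asymptotically on \eqref{eq:prior} along even $k$. A substantially smaller estimate must use more information, such as the Ritz values in \eqref{eq:post} or the Hermitian structure in Theorem~\ref{thm:herm}.

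\end{document}
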